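# How Dimension and Thickness Govern the Detectability of Convex Objects in Digital Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown digital convex set containing a cube of side $r$ is embedded in Gaussian white noise on a $d$-dimensional grid of side $n$. We study the smallest signal strength $A^*$ at which it can be detected. For large $d$ and $(r+2)d^2\le n\le\exp\exp\sqrt d$, we prove that $\log A^*$ lies between constant multiples of $\sqrt d+d/(r+1)$ and of $\sqrt d\log d+d/(r+1)$. In this range, thick convex objects are therefore detectable at strength $\exp(d^{1/2+o(1)})$, whereas the classical geometric approximations only give bounds exponential in $d$.

The upper bound replaces inscribed surrogates by a dictionary of convex bodies that overlap the object, built by smoothing optimal transport maps. We also relate signal strength to complexity. When $n$ is polynomial in $d$ and at least $(r+2)d^2$, a scan over polynomially many templates (in the number of voxels) needs strength $\exp(cd/\log d)$.

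*Key words and phrases:* Convex sets, detectability, high dimension, metric entropy, optimal transport, scan statistics.

## 1. Introduction

Two questions arise when a geometric object may be hidden in noise. How strong must the object be before some test can find it? How much computation does that test need? Arias-Castro, Donoho and Huo (2005) studied both for many classes of shapes, and Huo and Ni (2009) treated planar convex sets. The number of digital convex sets is superpolynomial in the image size, so a union bound over all of them is wasteful. Huo and Ni showed, however, that every planar convex set contains an hv-parallelogram covering $2/9$ of its area. A scan over a small dictionary of inscribed surrogates then loses only a constant factor.

This constant depends on the dimension $d$. John's ellipsoid guarantees a volume proportion of $d^{-d}$, and Milman's ellipsoid an overlap of $c^d$. Known polytope approximations avoid the loss but use exponentially many vertices. Each route gives a detection threshold at least exponential in $d$. We ask whether this cost belongs to the problem or to the methods.

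As an illustration, take an image of side $n=d^4$ and an object known only to be convex and to contain a cube of side $d$. We show that its detection threshold is $\exp(d^{1/2+o(1)})$. Without the assumption about the cube, the threshold is $\exp(\Theta(d))$. With that assumption, but with only polynomially many templates in the number of voxels, a scan needs strength $\exp(d^{1-o(1)})$.

Our results, all for sufficiently large $d$, are the following.

- **The fundamental limit (Theorem 2).** For thickness $r$ and $(r+2)d^2\le n\le\exp\exp\sqrt d$, the logarithm of the threshold has order $\sqrt d+d/(r+1)$, up to a factor $\log d$ on the first term. The order is exact when $r\le\sqrt d/\log d$. For $r\ge d$ we also treat larger images.
- **The minimax overlap (Theorem 9).** After affine normalization, a dictionary of $\exp\exp(Ct^{-1}\log^2d)$ convex bodies overlaps every convex body in a proportion $e^{-td}/10$, for $0<t\le1$. This is the high-dimensional counterpart of the constant $2/9$. No comparable statement holds for inscribed surrogates (Proposition 8).
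- **The order of complexity (Theorem 13).** For $n\ge(r+2)d^2$ and $\log d\le q\le c\sqrt d$, scans with $\exp(e^q)$ templates and polynomials of degree $e^q$ fail below strength $\exp(cd/q)$. For scans this is sharp up to $\log^2d$ in the exponent when $r\ge q\ge C\log^2d$ and $\log n\le e^{q/2}$.

Section 2 states the model and the main theorem, and describes the hard instances. Section 3 constructs the test and proves the main theorem. Section 4 concerns complexity. Related works are reviewed in Section 5 and limitations in Section 6. Appendix A contains the constructions of the hard instances.

## 2. Formulation and Bounds via Likelihood Ratios

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $d$ exceeds an absolute constant. We write $|\cdot|$ for cardinality, $B$ for the Euclidean unit ball, and $Q=[-1/2,1/2]^d$. Let $\mathcal K$ be the class of convex bodies $K$ with $B\subset K\subset4dB$. By John's theorem, every convex body has an affine image in $\mathcal K$.

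### 2.1. Statistical model

The image is indexed by the voxels $I=\{0,\dots,n-1\}^d$, where $n\ge2$.

**Definition 1.** A nonempty set $\Omega\subset\mathbb Z^d$ is *digitally convex* if $\Omega=\operatorname{conv}(\Omega)\cap\mathbb Z^d$. It has *thickness at least $r$*, for an integer $r\ge0$, if it contains a translate of $\{0,\dots,r\}^d$. The digitally convex subsets of $I$ of thickness at least $r$ form the class $\mathcal C_r$.

Thus $\mathcal C_0$ contains all digitally convex sets. The full-dimensional ones, which Huo and Ni (2009) consider in the plane, form a class between $\mathcal C_1$ and $\mathcal C_0$.

Put $\xi_\Omega=\mathbf 1_\Omega/\sqrt{|\Omega|}$, and let $Z$ be a standard Gaussian vector indexed by $I$. We observe $X$ and test
$$H_0:\ X=Z\qquad\text{against}\qquad H_a(\Omega,A):\ X=A\xi_\Omega+Z .$$
The *strength* $A$ equals $\mu\sqrt{|\Omega|}$, where $\mu$ is the mean intensity inside the object. The *risk* of a test at strength $A$ is its type I error plus its largest type II error over $\Omega\in\mathcal C_r$ and strengths at least $A$. The threshold $A^*=A^*(d,n,r)$ is the infimum of the strengths at which some test has risk at most $1/2$.

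**Theorem 2.**

(a) *If $r\ge0$ and $(r+2)d^2\le n\le\exp\exp\sqrt d$, then*
$$c\Big(\sqrt d+\frac d{r+1}\Big)\le\log A^*\le C\Big(\sqrt d\,\log d+\frac d{r+1}\Big).$$

(b) *If $r\ge d$, $n\ge(r+2)^2d^4$ and $\ell=\log\log n\ge\sqrt d$, then*
$$\frac{cd}{\ell}-C\le\log\frac{A^*}{\sqrt{\log n}}\le\frac{Cd\log^2d}{\ell}+C\log d .$$

Part (b) connects with the fixed-dimension theory. For these thick sets, the factor multiplying $\sqrt{\log n}$ is polynomial in $d$ once $\log\log n\ge d\log d$. It is superpolynomial when $\sqrt d\le\log\log n=o(d/\log d)$.

### 2.2. Likelihood ratio based bounds

A *template* is a unit vector $w\in\mathbb R^I$. A *scan* over templates $w_1,\dots,w_M$ rejects $H_0$ when $\langle w_j,X\rangle>\tau_j$ for some $j$, where the $\tau_j$ are fixed. We call $\langle\xi_\Omega,\xi_{\Omega'}\rangle$ the *correlation* of $\Omega$ and $\Omega'$. The following bounds are standard; compare Addario-Berry, Broutin, Devroye and Lugosi (2010).

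**Lemma 3.**

(a) *If $\max_j\langle w_j,\xi_\Omega\rangle\ge\rho>0$ for every $\Omega\in\mathcal C_r$, then a scan over $w_1,\dots,w_M$ has risk at most $1/4$ at strength $(\sqrt{2\log(8M)}+2)/\rho$.*

(b) *Let $\Omega_1,\dots,\Omega_N$ be digitally convex sets of thickness at least $r$, with pairwise correlations at most $\theta>0$. Suppose they lie in a lattice cube of which $I$ contains $J\ge16$ disjoint translates. Then*
$$(A^*)^2\ge\min\Big\{\frac{\log J}{2\theta},\ \log N+\frac12\log J\Big\}.$$

*Proof.* For (a), take $\tau_j=\sqrt{2\log(8M)}$. The type I error is at most $1/8$, and the type II error is at most $\mathbb P(N(0,1)\le-2)<1/8$.

For (b), put the uniform prior on the $NJ$ translated sets, and let $\Lambda$ be the likelihood ratio at strength $A$. Its second moment under $H_0$ is the average of $\exp(A^2\langle\xi,\xi'\rangle)$ over pairs. Hence
$$\mathbb E_0\Lambda^2-1\le J^{-1}\big(e^{A^2\theta}+e^{A^2}/N\big).$$
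If $A^2$ is at most the stated minimum, this is at most $2/\sqrt J\le1/2$. Every test then has risk at least $1-\frac12\mathbb E_0|\Lambda-1|>1/2$. ∎

The next lemma converts volumes into voxel counts.

**Lemma 4.** *Let $P$ be a convex body containing $z+hQ$, where $h>1$, and put $P_\pm=z+(1\pm1/h)(P-z)$. Then*
$$P_-\subset(P\cap\mathbb Z^d)+Q\subset P_+ .$$
*In particular, $|P\cap\mathbb Z^d|$ lies between $(1-1/h)^d\operatorname{vol}P$ and $(1+1/h)^d\operatorname{vol}P$.*

*Proof.* Since $Q\subset(P-z)/h$, convexity gives $P_-+Q\subset P$ and $P+Q\subset P_+$. Every translate of $Q$ contains a lattice point, and the inclusions follow. Finally, $(P\cap\mathbb Z^d)+Q$ has volume $|P\cap\mathbb Z^d|$. ∎

### 2.3. Nearly orthogonal convex sets

Lemma 3(b) calls for large families with small correlations. We use two, both constructed in Appendix A. The first accounts for the term $\sqrt d$.

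**Proposition 5.** *There is an absolute $k_0$ such that, for each integer $k$ with $k_0\le k\le d$, there are at least $\exp(e^{k/10})$ convex bodies lying between $B$ and $[-2,2]^d$, any two of which satisfy*
$$\operatorname{vol}(K\cap L)\le e^{-d/(240k)}\min(\operatorname{vol}K,\operatorname{vol}L).$$

**Corollary 6.** *For $k_0\le k\le d$ and $r\ge0$, there is a list of at least $\exp(e^{k/10})$ digitally convex sets of thickness at least $r$, with pairwise correlations at most $2e^{-d/(240k)}$. They lie in a cube with at most $(r+2)d^2/2$ voxels per side.*

*Proof.* Put $s=(r+2)d^{3/2}$, and take the sets $sK\cap\mathbb Z^d$ with $K$ as in Proposition 5. The bodies $sK$, $sL$ and $s(K\cap L)$ contain $hQ$ with $h=2(r+2)d\ge4d$, which gives the thickness. By Lemma 4, their voxel counts are between $3/4$ and $e^{1/4}$ times their volumes. This gives the correlation bound. Finally, $4s+1\le(r+2)d^2/2$. ∎

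The second family is purely digital and accounts for the term $d/(r+1)$.

**Proposition 7.** *If $2\le r\le\sqrt d$, there are at least $\exp(e^{cd/r})$ digitally convex subsets of $\{0,\dots,r+1\}^d$ of thickness at least $r$, with pairwise correlations at most $e^{-cd/r}$.*

### 2.4. The infeasibility of two classical arguments

One may try to bound the generalized likelihood ratio statistic $X^*=\max_{\Omega\in\mathcal C_r}\langle\xi_\Omega,X\rangle$ under $H_0$. One may also scan over inscribed surrogates. The next result, proved in Appendix A, obstructs both.

**Proposition 8.**

(a) *If $n\ge(r+2)d^2$, then $\mathbb E_0X^*\ge e^{cd}$.*

(b) *Let $\mathcal D$ be a family of measurable sets such that every $K\in\mathcal K$ contains a member of volume at least $0.9^d\operatorname{vol}K$. Then $\log|\mathcal D|\ge e^{cd}$.*

So inscribed surrogates either cover an exponentially small proportion of some body or are doubly exponentially many. In both cases the guarantee of Lemma 3(a) is exponential in $d$.

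## 3. An Approach via Smoothed Transport Maps

A template need not lie inside the object. It only has to overlap it, and this relaxation greatly reduces the size of the dictionary.

### 3.1. The minimax overlap

**Theorem 9.** *There is an absolute $C_1$ such that, for $0<t\le1$, the class $\mathcal K$ can be split into at most $\exp\exp(C_1t^{-1}\log^2d)$ parts, within each of which*
$$\operatorname{vol}(K\cap L)\ge\tfrac1{10}e^{-td}\max(\operatorname{vol}K,\operatorname{vol}L).\tag{3.1}$$
*For $3/d\le t\le c$, every such splitting has at least $\exp\exp(c/t)$ parts.*

The idea is to represent $K$ by a map from Gaussian space into $K$, and then to smooth the map. Convexity keeps the smoothed map inside $K$. Concavity of $\log\det$ keeps its image large. Smoothness makes it nearly a polynomial of low degree.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with density $g$. We use the theorems of Brenier and McCann in the following form; see McCann (1997) and Villani (2003, Theorems 2.12 and 4.8). For each convex body $K$ there is a convex function $\phi$ on $\mathbb R^d$ whose gradient $T_K$ pushes $\gamma$ forward to the uniform distribution on $K$. The distributional Hessian $D^2\phi$ is a positive semidefinite matrix-valued measure. The density $H$ of its absolutely continuous part satisfies
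$$\det H(x)=g(x)\operatorname{vol}K\quad\text{for almost every }x.\tag{3.2}$$

Put $a=e^{-t}$ and $b=\sqrt{1-a^2}$. With $Y\sim\gamma$, define the Ornstein–Uhlenbeck average
$$U_K(x)=\mathbb E\,T_K(ax+bY).$$

**Lemma 10.** *The map $U_K$ is smooth and injective, and takes values in $K$. For every Borel set $E\subset\{x:\|x\|^2\ge d\}$,*
$$\operatorname{vol}U_K(E)\ge e^{-td}\,\gamma(E)\operatorname{vol}K .$$

*Proof.* The values of $U_K$ are averages of points of $K$, so they lie in $K$. If $g_b$ is the density of $bY$, then $U_K(x)=(T_K*g_b)(ax)$. This is smooth because $T_K$ is bounded. Discarding the singular part of $D^2\phi$ gives
$$DU_K(x)=a\,(D^2\phi*g_b)(ax)\succeq a\,\mathbb E H(ax+bY).$$
By (3.2), $H$ is positive definite almost everywhere. Hence $DU_K$ is symmetric and positive definite everywhere, and $U_K$ is injective.

On positive definite matrices, $\log\det$ is increasing and concave. Jensen's inequality and (3.2) yield
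$$
\begin{aligned}
\log\det DU_K(x)&\ge-td+\log\operatorname{vol}K+\mathbb E\log g(ax+bY)\\
&=-td+\log\operatorname{vol}K+\log g(x)+\tfrac12b^2(\|x\|^2-d).
\end{aligned}
$$
The last term is nonnegative on $E$. Integrating $\det DU_K$ over $E$ completes the proof. ∎

*Proof of Theorem 9.* Put $\delta=1/(13d)$ and $D=\lceil t^{-1}\log(52d^2)\rceil$. Let $\Pi$ be the orthogonal projection of $L^2(\gamma;\mathbb R^d)$ onto the polynomial maps of degree at most $D$. Its range has dimension
$$m=d\binom{d+D}{D}\le d(d+1)^D .$$

For $K\in\mathcal K$ we have $\|T_K\|_{L^2}\le4d$. Ornstein–Uhlenbeck averaging multiplies the Hermite component of degree $j$ by $e^{-tj}$. Therefore
$$\|\Pi U_K\|_{L^2}\le4d,\qquad\|U_K-\Pi U_K\|_{L^2}\le4d\,e^{-tD}\le\delta .$$
Cover the ball of radius $4d$ in the range of $\Pi$ by at most $(156d^2)^m$ balls of radius $\delta$. Group the bodies $K$ according to the first ball that contains $\Pi U_K$. The number of parts is at most $\exp\exp(C_1t^{-1}\log^2d)$.

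Let $K$ and $L$ belong to one part. Then $\|U_K-U_L\|_{L^2}\le4\delta$, so
$$\gamma\{\|U_K-U_L\|>1/d\}\le16/169<1/10 .$$
Also $\gamma\{\|x\|^2\ge d\}\ge2/5$ for large $d$, by the central limit theorem. Hence
$$E=\{x:\ \|x\|^2\ge d,\ \|U_K(x)-U_L(x)\|\le1/d\}$$
has $\gamma(E)\ge3/10$. Since $B\subset L$ and $0\in K$,
$$U_K(E)\subset K\cap(L+B/d)\subset(1+1/d)(K\cap L).$$
Lemma 10 now gives $\operatorname{vol}(K\cap L)\ge\frac3{10e}e^{-td}\operatorname{vol}K$. Exchanging $K$ and $L$ proves (3.1).

For the last assertion, apply Proposition 5 with $k=\lfloor1/(480t)\rfloor$. Its bodies belong to $\mathcal K$. They overlap in proportion at most $e^{-2td}<e^{-td}/10$, so no two share a part. ∎

### 3.2. Templates for digital sets

**Proposition 11.** *For $r\ge2$ and $0<t\le1$, there are templates $w_1,\dots,w_M$ with*
$$\log M\le\exp(C_1t^{-1}\log^2d)+Cd^3\log n$$
*such that $\max_j\langle w_j,\xi_\Omega\rangle\ge\frac1{10}e^{-td-2d/r}$ for every $\Omega\in\mathcal C_r$.*

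*Proof.* Apply Lemma 4 to $P=\operatorname{conv}\Omega$ with $h=r$. The body $P_-$ contains a ball of radius $1/2$ and satisfies
$$P_-\subset\Omega+Q,\qquad|\Omega|\le\Big(\frac{r+1}{r-1}\Big)^d\operatorname{vol}P_-\le e^{4d/r}\operatorname{vol}P_- .\tag{3.3}$$

We first normalize $P_-$ using a finite list of affine maps. By John's theorem,
$$y+GB\subset P_-\subset y+dGB$$
for a vector $y$ and a matrix $G$, whose entries are at most $n$ in absolute value. The symmetric set $dGB$ contains a ball of radius $1/2$, hence contains $B/2$. So $\|G^{-1}\|\le2d$.

Round the entries of $y$ and $G$ to multiples of $1/(100d^2)$, obtaining $y'$ and $G'$. Both $\|G^{-1}(G'-G)\|$ and $\|G^{-1}(y'-y)\|$ are at most $1/50$. Consequently
$$\tfrac12B\subset G'^{-1}(P_--y')\subset2dB .$$
Thus $P_-=\Phi(K)$ for some $K\in\mathcal K$, where $\Phi(x)=y'+G'x/2$. The number of possible maps $\Phi$ is at most $(Cnd^2)^{d^2+d}\le n^{Cd^3}$.

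Choose one body $L$ from each part in Theorem 9. For each pair $(\Phi,L)$, define
$$w(v)=\frac{\operatorname{vol}(\Phi(L)\cap(v+Q))}{\sqrt{\operatorname{vol}\Phi(L)}},\qquad v\in I .$$
The numerators are at most $1$ and sum to at most $\operatorname{vol}\Phi(L)$, so $\|w\|\le1$. If $L$ represents the part containing $K$, then (3.1) and (3.3) give
$$\langle w,\xi_\Omega\rangle\ge\frac{\operatorname{vol}(\Phi(L)\cap P_-)}{\sqrt{|\Omega|\operatorname{vol}\Phi(L)}}\ge\frac{e^{-td}}{10}\sqrt{\frac{\operatorname{vol}P_-}{|\Omega|}}\ge\frac{e^{-td-2d/r}}{10}.$$
Discard the zero vectors and normalize the others. ∎

For $r\le1$, volumes say little about voxel counts, and we argue differently. We use Milman's theorem (Pisier (1989, Chapter 7)): for every origin-symmetric convex body $S$, there is an ellipsoid $\mathcal E$ such that each of $S$ and $\mathcal E$ is covered by at most $C_2^d$ translates of the other, with $C_2$ absolute.

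**Proposition 12.** *There are at most $n^{Cd^3}$ templates such that every $\Omega\in\mathcal C_0$ satisfies $\max_j\langle w_j,\xi_\Omega\rangle\ge e^{-Cd}$.*

*Proof.* At least $|\Omega|^2/2^d$ ordered pairs of points of $\Omega$ are congruent modulo $2$, and their midpoints belong to $\Omega$. Some $z\in\Omega$ is therefore the midpoint of at least $|\Omega|/2^d$ ordered pairs.

Let $P=\operatorname{conv}\Omega$. Enlarge $(P-z)\cap(z-P)$ slightly to an origin-symmetric convex body $S$ with the same lattice points, and let $s$ be their number. Then $s\ge|\Omega|/2^d$ and $(z+S)\cap\mathbb Z^d\subset\Omega$.

A translate of $S/2$ contains at most $s$ lattice points, because their differences lie in $S$. Moreover, $5^d$ translates of $S/2$ cover $S$. Hence every translate of Milman's ellipsoid $\mathcal E$ contains at most $(5C_2)^ds$ lattice points. On the other hand, some translate $\mathcal E'$ contains at least $C_2^{-d}s$ points of $\Omega$. For $F=\mathcal E'\cap I$ we obtain
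$$\langle\xi_F,\xi_\Omega\rangle\ge\frac{C_2^{-d}s}{\sqrt{(5C_2)^ds\cdot2^ds}}\ge e^{-Cd}.$$
Ellipsoids are sublevel sets of quadratic polynomials, so their VC dimension is at most $(d+1)(d+2)/2$. By Sauer's lemma they cut out at most $n^{Cd^3}$ subsets of $I$. ∎

### 3.3. Proof of Theorem 2

*Upper bounds.* We use Lemma 3(a). In part (a), apply Proposition 12 if $r\le1$, and Proposition 11 with $t=(\log d)/\sqrt d$ if $r\ge2$. The factor $\sqrt{\log n}\le e^{\sqrt d/2}$ is absorbed in the bound.

In part (b), apply Proposition 11 with $t=C_1(\log^2d)/\ell\le1$. Then $\log M\le Cd^3\log n$, and the correlation is at least $ce^{-td}$.

*Lower bound in (a).* We use Lemma 3(b) with $J=2^d$. Corollary 6 with $k=\lceil\sqrt d\rceil$ gives $\log A^*\ge c\sqrt d$, which suffices if $r+1\ge\sqrt d$. Otherwise, Proposition 7 with thickness $\max(r,2)$ gives $\log A^*\ge cd/(r+1)$.

*Lower bound in (b).* The cube in Corollary 6 now has at least $n$ disjoint translates in $I$, so we take $J=n$. Put $k=\lceil20\ell\rceil$. If $k\le d$, then $\log N\ge e^{2\ell}=(\log n)^2$, and Lemma 3(b) gives
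$$\frac{(A^*)^2}{\log n}\ge\min\Big\{\tfrac14e^{d/(240k)},\,e^{\ell}\Big\}=\tfrac14e^{d/(240k)},$$
because $\ell\ge d/\ell$. If $k>d$, then $d/\ell\le21$. In that case the same lemma with a single cube and $N=\theta=1$ gives $(A^*)^2\ge\frac12\log n$. ∎

## 4. The Order of Complexity

For thick sets, the scan used in Theorem 2(a) has a very large dictionary. We show that a large dictionary is unavoidable, and that polynomial statistics of moderate degree do no better.

**Theorem 13.** *Let $n\ge(r+2)d^2$ and $\log d\le q\le c\sqrt d$.*

(a) *At strength $A\le e^{cd/q}$, every scan with at most $\exp(e^q)$ templates has risk at least $3/4$.*

(b) *At strength $A\le e^{cd/q}$, for every polynomial $f(X)$ of degree at most $e^q$ there is $\Omega\in\mathcal C_r$ with*
$$|\mathbb E_{\Omega,A}f-\mathbb E_0f|\le\tfrac1{10}\sqrt{\operatorname{Var}_0f}.$$

(c) *If also $r\ge2$, $q\ge C\log^2d$ and $\log n\le e^{q/2}$, then some scan with at most $\exp(e^q)$ templates has risk at most $1/4$ at strength $\exp\{C(d\log^2d/q+d/r)\}$.*

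*Proof.* Put $\beta=d/(7440q)$. For a small enough constant in $q\le c\sqrt d$, we have $q\le\beta/4$. Corollary 6 with $k=\lceil30q\rceil$ gives $N\ge\exp(e^{3q})$ sets in $\mathcal C_r$. Their unit vectors $\xi_i$ have pairwise inner products in $[0,\theta]$, where $\theta=2e^{-\beta}$. We prove (a) and (b) for $A\le e^{\beta/4}$.

(a) Fix a template $w$, and let $\mathcal S$ be the set of $i$ with $\langle w,\xi_i\rangle>\sqrt{2\theta}$. If $\mathcal S$ is nonempty, then
$$2\theta|\mathcal S|^2<\Big\|\sum_{i\in\mathcal S}\xi_i\Big\|^2\le|\mathcal S|+\theta|\mathcal S|^2,$$
so $|\mathcal S|<1/\theta$. With $M\le\exp(e^q)$ templates we have $M/\theta\le N$. Hence some $\xi_i$ satisfies $\langle w_j,\xi_i\rangle\le\sqrt{2\theta}$ for all $j$.

We now use Nazarov's inequality (Nazarov (2003); Chernozhukov, Chetverikov and Kato (2017)). For a centered Gaussian vector $W\in\mathbb R^M$ with unit variances, any $\tau\in\mathbb R^M$ and any $\eta>0$, it states that
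$$\mathbb P(W_j\le\tau_j\ \forall j)-\mathbb P(W_j\le\tau_j-\eta\ \forall j)\le\eta(\sqrt{2\log M}+2).$$
So the power against $A\xi_i$ exceeds the type I error by at most
$$A\sqrt{2\theta}\,(\sqrt{2\log M}+2)\le8e^{-\beta/8}\le1/4 .$$

(b) We follow the low-degree calculation in Kunisky, Wein and Bandeira (2019). Let $m=\lfloor e^q\rfloor$. Let $R_i$ be the projection of the likelihood ratio for $A\xi_i$ onto Hermite degrees $1,\dots,m$. Then
$$\mathbb E_{\Omega_i,A}f-\mathbb E_0f=\mathbb E_0\big[R_i(f-\mathbb E_0f)\big],\qquad\mathbb E_0R_iR_j=\sum_{h=1}^m\frac{(A^2\langle\xi_i,\xi_j\rangle)^h}{h!}.$$
For any signs $\epsilon_i$ it follows that
$$\mathbb E_0\Big(\frac1N\sum_i\epsilon_iR_i\Big)^2\le e^{A^2\theta}-1+\frac{e^{1+\beta m/2}}N\le\frac1{100}.$$
Here we used $A^2\theta\le2e^{-\beta/2}$ and $\beta m\le e^{2q}$. Choose $\epsilon_i$ to be the sign of $\mathbb E_{\Omega_i,A}f-\mathbb E_0f$. The Cauchy–Schwarz inequality then gives the asserted bound on average over $i$.

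(c) Apply Proposition 11 with $t=2C_1(\log^2d)/q\le1$. Then $\log M\le(1+Cd^3)e^{q/2}\le e^q$. Conclude by Lemma 3(a), using $q\le d/q$. ∎

Suppose $n$ is polynomial in $d$ and at least $(r+2)d^2$. A number of templates polynomial in $n^d$ then corresponds to $q=O(\log d)$, and such scans need strength $\exp(cd/\log d)$.

## 5. Related Works

*Detection in fixed dimension.* Besides the two papers discussed in the Introduction, Arias-Castro, Candès and Durand (2011) give sharp boundaries for thick clusters, and Brunel (2014) treats segments and discusses convex sets in higher dimension. These works hold $d$ fixed. We know of no earlier subexponential upper bound, or superpolynomial lower bound, for the dependence on $d$.

*Approximation by containment.* Naszódi, Nazarov and Ryabogin (2020) approximate any convex body within a factor $1-\epsilon$ by a polytope with $e^{O(d)}\epsilon^{-(d-1)/2}$ vertices. Pisier (2015) showed that the covering numbers of the Banach–Mazur compactum at any fixed scale are doubly exponential in $d$. Theorem 9 avoids this barrier by asking only for overlap.

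*Learning under a known measure.* Klivans, O'Donnell and Servedio (2008) learn convex sets under Gaussian measure by Hermite truncation, with sample bounds $\exp(O(\sqrt d\log d))$ and $\exp(\Omega(\sqrt d))$ at small fixed accuracy. Bizeul and Klartag (2025) use polynomial approximation to study the entropy of Lipschitz functions. We borrow the truncation idea. In our problem no reference measure adapted to the object is available, so we truncate a transport map rather than an indicator. The use of determinant concavity with Brenier maps goes back to McCann (1997).

*Hard instances.* Intersections of random half-spaces were used by Nazarov (2003), and random deletions from a ball by Eldan (2011). Amplifying a separation through Cartesian products appears in Goyal and Rademacher (2009). Proposition 5 combines these ideas. The midpoint count in Proposition 12 is a lattice version of the classical averaging argument that finds a large symmetric subset of a convex body.

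## 6. Conclusion and Discussion

In the range of Theorem 2(a), detectability has two regimes. Below thickness about $\sqrt d$, the lattice dominates, and the logarithm of the threshold is about $d/(r+1)$. Above it, convexity itself sets the limit, at $\exp(d^{1/2+o(1)})$. Overlapping templates attain this limit, and the classical arguments of Section 2.4 cannot.

Some limitations remain.

- For thick sets, our bounds on $\log A^*$ differ by a factor $\log d$, as do the Gaussian learning bounds cited above.
- The lower bounds of Theorem 13 concern scans and polynomial statistics, not arbitrary algorithms.
- Complexity is measured by the number of templates. We do not bound the time needed to construct them.
- The constants are not optimized, and the results describe growth in $d$ rather than performance on images of dimension two or three.

## Appendix A: Proofs of Propositions 5, 7 and 8

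*Proof of Proposition 5.* We first work in $\mathbb R^k$. Let $\lambda$ be the uniform probability measure on its unit ball $B_k$, and let $u$ be uniform on the unit sphere. Put $F(a)=\mathbb P(u_1>a)$. The standard cap estimate gives $\kappa:=F(1/2)\le e^{-k/8}$.

Substituting $z=a+(1-a)v$ in $F(a)=c_k\int_a^1(1-z^2)^{(k-3)/2}dz$ yields
$$F(a)=c_k(1-a)^{(k-1)/2}\int_0^1\big[(1-v)(1+v+a(1-v))\big]^{(k-3)/2}dv .$$
The integral is nondecreasing in $a$. Hence
$$F\Big(\frac12+\frac1{2k}\Big)\ge(1-1/k)^{(k-1)/2}\kappa\ge\kappa/2 .$$
Consequently $\mathbb P(\langle x,u\rangle>1/2)$ is at most $\kappa$ on $B_k$. It is at least $\kappa/2$ on the shell $k/(k+1)\le\|x\|\le1$, which has $\lambda$-measure at least $1/2$.

Let $m=\lfloor1/(2\kappa)\rfloor$, so that $1/4\le m\kappa\le1/2$. With independent copies $u^{(1)},\dots,u^{(m)}$ of $u$, define
$$P=\{x\in B_k:\ \langle x,u^{(i)}\rangle\le1/2\text{ for all }i\}.\tag{A.1}$$
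Each constraint removes $\lambda$-measure at most $\kappa$. Thus $\lambda(P)\ge1/2$ always, and changing one $u^{(i)}$ changes $\lambda(P)$ by at most $\kappa$. Also $B_k/2\subset P$.

The function $f(x)=\mathbb P(x\in P)$ is at least $1/2$ on $B_k$ and at most $e^{-1/8}$ on the shell. For an independent copy $P'$,
$$\mathbb E\lambda(P)-\mathbb E\lambda(P\cap P')=\int f(1-f)\,d\lambda\ge\frac{1-e^{-1/8}}4>\frac1{40}.$$
By the bounded differences inequality, each of $\lambda(P)$ and $\lambda(P\cap P')$ deviates from its mean by more than $1/120$ with probability at most $2e^{-c/\kappa}$.

Take $N=\lceil\exp(e^{k/10})\rceil$ independent copies. For $k\ge k_0$, a union bound shows that with positive probability no such deviation occurs. In that event, for all $i\ne j$,
$$\lambda(P_i\cap P_j)\le\lambda(P_i)-\frac1{120}\le\frac{119}{120}\lambda(P_i).$$

Finally, let $h=\lfloor d/k\rfloor\ge d/(2k)$, and take the Cartesian products
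$$K_i=(2P_i)^h\times[-2,2]^{d-hk}.$$
They lie between $B$ and $[-2,2]^d$. Their overlap proportions are at most $(119/120)^h\le e^{-d/(240k)}$. ∎

*Proof of Proposition 7.* For $\sigma\in\{0,1\}^d$, let $\Gamma_\sigma=\sigma+\{0,\dots,r\}^d$, a cube of $V=(r+1)^d$ voxels.

We claim that every nonempty union of such cubes is digitally convex. Let a lattice point $x$ be a convex combination of points of the union. Pick one point with positive weight, say in $\Gamma_\sigma$. If $x_i=0$, that point has $i$th coordinate $0$, which forces $\sigma_i=0$. Likewise, $x_i=r+1$ forces $\sigma_i=1$. Every other coordinate of $x$ lies in $\{1,\dots,r\}$. Hence $x\in\Gamma_\sigma$, proving the claim.

By the Varshamov–Gilbert bound, there is a code in $\{0,1\}^d$ with at least $e^{d/8}$ words at mutual Hamming distance at least $d/4$. Choose a prime $p$ between $\frac12e^{d/(12r)}$ and $e^{d/(12r)}$. Distinct codewords satisfy
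$$|\Gamma_\sigma\cap\Gamma_\tau|\le V\Big(\frac r{r+1}\Big)^{d/4}\le Ve^{-d/(6r)}\le V/p^2 .$$

Since $p^2\le e^{d/8}$, we may identify $\mathbb F_p^2$ with a subset of the code. For each polynomial $f$ over $\mathbb F_p$ of degree at most $\sqrt p$, let $\Omega_f$ be the union of the $p$ cubes indexed by its graph. There are at least $e^{\sqrt p}$ such polynomials, and two distinct graphs share at most $\sqrt p$ points. Therefore
$$|\Omega_f|\ge(p-1)V,\qquad|\Omega_f\cap\Omega_{f'}|\le(\sqrt p+1)V\quad(f\ne f').$$
The correlations are thus at most $1/(\sqrt p-1)$. As $d/r\ge\sqrt d$ is large, both asserted bounds follow. ∎

*Proof of Proposition 8.* (a) Use Corollary 6 with $k=\lfloor d/480\rfloor$. The correlations are at most $2e^{-2}<1/2$, so the vectors $\xi_i$ are at mutual distance at least $1$. Sudakov's minoration gives $\mathbb E_0X^*\ge c\sqrt{\log N}\ge e^{cd}$.

(b) Take the random body $P$ of (A.1) with $k=d$. Then $2P\in\mathcal K$, $\operatorname{vol}P\ge\frac12\operatorname{vol}B$, and $m\ge e^{d/8}/4$. So $P$ always contains a set $S$ such that $2S\in\mathcal D$ and $\operatorname{vol}S\ge\frac12\,0.9^d\operatorname{vol}B$.

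Fix any $S\subset B$ satisfying this volume bound, and let $h_S\le1$ be its support function on the unit sphere. Urysohn's inequality gives
$$\mathbb Eh_S(u)\ge(\operatorname{vol}S/\operatorname{vol}B)^{1/d}\ge0.8 .$$
It follows that $\mathbb P(h_S(u)\le1/2)\le0.4$, and hence $\mathbb P(S\subset P)\le0.4^m$. A union bound now gives $|\mathcal D|\ge2.5^m$. ∎
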